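\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}

\title{Adaptive Conditional Gradient Descent without Backtracking:\\ Sharp Limits on the Speed of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean gradient descent can follow the local Lipschitz constant of the gradient without backtracking: when this constant drops by a factor $\kappa$, the step-size of Malitsky and Mishchenko catches up in $O(\log\kappa)$ iterations. We determine what is possible for algorithms based on a linear minimization oracle. For Normalized Steepest Descent, a backtracking-free rule can adapt in $O(\kappa^a)$ iterations and converge in every norm if and only if $a>1/2$. Every rule with $a\le 1/2$ drives the objective to $+\infty$ on some smooth convex function in finite dimension, for each of the $\ell^\infty$, $\ell^1$, spectral, and nuclear norms. This includes the Malitsky--Mishchenko rule. For the Conditional Gradient algorithm, the best adaptation time compatible with a dimension-free rate is $\Theta(\kappa)$. One explicit rule, which uses neither function values nor problem constants, gives both positive results. Its analysis rests on a new Lyapunov function for steepest descent in an arbitrary norm, and its $O(1/N)$ rate depends on a power mean of the local constants.
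\end{abstract}

\section{Introduction}

\subsection{Problem Context}
We study the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\X} f(x),
\end{equation}
where $f\colon\R^n\to\R$ is convex and $L$-smooth for a norm $\|\cdot\|$, meaning that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $\X$. Given a compact convex set $\C$, a Linear Minimization Oracle (LMO) generates the iteration
\begin{equation}\label{eq:template}
v^k\in\argmin_{v\in\C}\langle\nabla f(x^k),v\rangle,\qquad
d^k=\begin{cases}v^k,&\X=\R^n,\\ v^k-x^k,&\X=\C,\end{cases}\qquad
x^{k+1}=x^k+t_kd^k .
\end{equation}
For $\X=\C$ this is the Conditional Gradient algorithm. For $\X=\R^n$, with $\C$ the unit ball of $\|\cdot\|$, it is Normalized Steepest Descent, which includes sign descent, greedy coordinate descent, and spectral descent.

Khademi and Silveti-Falls \cite{KS} choose $t_k$ from the local Lipschitz estimate
\begin{equation}\label{eq:Lk}
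L_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|_*}{\|x^k-x^{k-1}\|}.
\end{equation}
Their goal is to shorten the time that the step-size needs to grow after the iterates enter a flat region. The estimate comes from Malitsky and Mishchenko \cite{MM}, whose Euclidean method accepts every step and never evaluates $f$. In \cite[Section 3.1]{KS} it is observed that this does not transfer easily to other geometries, and that using the running maximum of the $L_k$ would forfeit local adaptation. The authors therefore add a backtracking loop.

This leaves a basic question. Is backtracking needed, and how fast can the step-size adapt without it? Table~\ref{tab} gives the answer.

\begin{table}[htb]
\centering
\caption{Iterations needed to adapt the step-size by a factor $\kappa$ (Definition~\ref{def:time}), subject to a dimension-free convergence guarantee.}\label{tab}
\begin{tabular}{llll}
\toprule
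Algorithm & Backtracking & Possible & Impossible\\
\midrule
Either case of \eqref{eq:template} & yes & $O(\log\kappa)$ \cite{PNAJ} & \\
Euclidean gradient descent & no & $O(\log\kappa)$ \cite{MM} & \\
Steepest descent, all norms & no & $O(\kappa^a)$, $a>\frac12$ (Thm.~\ref{thm:nsd}) & $O(\sqrt\kappa)$ (Thm.~\ref{thm:nsdlow})\\
Conditional Gradient & no & $O(\kappa)$ (Thm.~\ref{thm:cg}) & $o(\kappa)$ (Thm.~\ref{thm:cglow})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Backtracking for both cases of \eqref{eq:template} was analyzed in \cite{PNAJ}. The backtracking-free method of \cite{MM} has been extended to proximal \cite{LTSP} and Bregman proximal \cite{OLT} steps. These analyses use the distance, or the Bregman distance, to a solution.

For LMO methods, rules without line search have been built on non-decreasing curvature estimates \cite{YI,Yuan}. The auto-conditioned framework of Giang-Tran, Shafiee, and Ho-Nguyen \cite{GSH} covers both cases of \eqref{eq:template} and lets the estimate decrease. The total decrease is, however, limited to a fixed factor, and trial points that fail to lower $f$ are rejected. Distance-adaptive step-sizes for normalized methods are studied in \cite{DCMNR}.

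Richt\'arik and Qian \cite{RQ} show that a steepest descent step can increase the distance to the solution set, and note that this does not exclude other Lyapunov functions. They control the product of the optimality gap and the path length, much as in the analysis of greedy approximation by DeVore and Temlyakov \cite{DT}. Our divergent example nearly conserves such a product. Sign descent is known to fail for all step-sizes on some \emph{non-smooth} convex functions \cite{KRSJ,RQ}. Our examples are smooth, and the short-step converges on them.

\paragraph{Contributions}
We construct a Lyapunov function for steepest descent in any norm. Under it, underestimating the curvature by a factor $\kappa$ costs $\kappa^a$ instead of $\kappa$, for any $a>1/2$. From it we derive a step-size rule with the adaptation times of Table~\ref{tab} and a dimension-free $O(1/N)$ rate. We then prove matching impossibility results for all deterministic rules, even those that know $L$, use function values, and have unlimited memory. In particular, the theorem of \cite{MM} does not extend to either case of \eqref{eq:template}, however conservatively its constants are chosen.

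\subsection{Outline}
Section~\ref{sec:prelim} defines the adaptation time. Section~\ref{sec:lyap} introduces the Lyapunov function. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\subsection*{Notation and Conventions}
We write $h(x)=f(x)-f^\star$, and $\rho(x)$ for the distance in $\|\cdot\|$ from $x$ to the solution set. The gap is $G_k=-\langle\nabla f(x^k),d^k\rangle$. A run stops if $G_k=0$, since $x^k$ is then optimal. In the unconstrained case $G_k=\|\nabla f(x^k)\|_*$; there we assume that $f$ has bounded sub-level sets, and set $D=1$ and $t_{\max}=+\infty$. In the constrained case, $D$ is the diameter of $\C$ and $t_{\max}=1$. The standard basis vectors are $e_0,e_1,\dots$

\section{Preliminaries}\label{sec:prelim}

A \emph{rule} is a deterministic procedure that selects a finite $t_k\in[0,t_{\max}]$ from $\X$, the norm, $L$, and the history $(x^j,f(x^j),\nabla f(x^j),v^j)_{j\le k}$. The selected step is always taken. Rejecting a trial point thus counts as backtracking.

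The step $\min\{G_k/(LD^2),t_{\max}\}$ is always safe. We measure how long a rule takes to exceed it by a factor $\kappa$ when it observes no curvature at all.

\begin{definition}[Adaptation Time]\label{def:time}
Fix $L>0$. A function $\tau\colon[1,+\infty[\to\mathbb N$ is an \emph{adaptation time} of a rule if, on every $L$-smooth instance of \eqref{P} in any dimension, for all $\kappa\ge1$ and $m\in\mathbb N$,
\[
\nabla f(x^m)=\dots=\nabla f(x^{m+\tau(\kappa)})\ \Longrightarrow\ 
t_k\ge\min\Big\{\frac{\kappa G_k}{LD^2},t_{\max}\Big\}\ \text{ for some }k\in\{m,\dots,m+\tau(\kappa)\}.
\]
\end{definition}

The definition asks for only one long step, and only on perfectly flat stretches. This makes the lower bounds stronger. Our own rule also adapts where the curvature is small but non-zero (Proposition~\ref{prop:adapt}).

\paragraph{The Malitsky--Mishchenko Rule}
Written for \eqref{eq:template}, the rule of \cite{MM} starts from $\lambda_0>0$ and $\theta_0\in[0,+\infty[$ and sets
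\begin{equation}\label{eq:MM}
\lambda_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,\lambda_{k-1},\frac1{2L_k}\Big\},\qquad
\theta_k=\frac{\lambda_k}{\lambda_{k-1}},\qquad
t_k=\min\Big\{\frac{\lambda_kG_k}{\|d^k\|^2},t_{\max}\Big\}.
\end{equation}
By induction, $\lambda_k\ge\min\{\lambda_0,1/(2L)\}$. On a flat stretch, $\lambda_k$ grows by a factor of at least $\sqrt2$ at every step after the first. Hence \eqref{eq:MM} has adaptation time $O(1+\log\kappa)$. The same holds if $1/2$ is replaced by any positive constant, or $\sqrt{1+\theta_{k-1}}$ by any constant greater than one.

\section{A Lyapunov Function for Steepest Descent}\label{sec:lyap}

In this section $\X=\R^n$. For $s>0$, the Pasch--Hausdorff envelope of $h$ is
\[
h_s(x)=\inf_{y}\,\{h(y)+s\|x-y\|\}.
\]
It is $s$-Lipschitz and satisfies $0\le h_s\le\min\{h,s\rho\}$. By convexity, $h_s(x)=h(x)$ whenever $s\ge\|\nabla f(x)\|_*$. For $a\in\,]0,1[$ we define
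\begin{equation}\label{eq:V}
V(x)=a(1-a)\int_0^\infty h_s(x)\,s^{a-2}\,ds .
\end{equation}
This follows the $K$-method of real interpolation \cite{BL}, and $V$ interpolates between the gap $h$ and the distance $\rho$. A single Moreau envelope serves as a potential in \cite{DD}.

\begin{lemma}[Fractional Descent]\label{lem:descent}
Let $a\in[1/2,1[$ and $G=\|\nabla f(x)\|_*>0$. Let $v$ minimize $\langle\nabla f(x),\cdot\rangle$ over the unit ball. For $t\ge0$, put $E=\|\nabla f(x+tv)-\nabla f(x)\|_*$. Then
\[
V(x+tv)\le V(x)-(2a-1)\,t\,G^a+2\,t\,E^a .
\]
\end{lemma}
\begin{proof}
Let $\bar s=G+E$. For $s\ge\bar s$, the functions $h_s$ and $h$ agree at both points, so convexity gives
\[
h_s(x+tv)-h_s(x)\le t\langle\nabla f(x+tv),v\rangle\le t(E-G)=t(2E-\bar s).
\]
For $s<\bar s$ the same difference is at most $st$. Integrating,
\[
V(x+tv)-V(x)\le t\big[(1-a)\bar s^{a}+a(2E-\bar s)\bar s^{a-1}\big]
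=t\big[(1-2a)\bar s^a+2aE\bar s^{a-1}\big].
\]
We conclude using $\bar s\ge G$ and $\bar s\ge E$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $R=\max\{\rho(x):f(x)\le f(x^0)\}>0$ and $\nu=h(x^0)/R$. For every $x$,
\[
(1-a)\,\nu^a(\rho(x)-R)\le V(x)\le h(x)^a\rho(x)^{1-a}\le\rho(x)\|\nabla f(x)\|_*^a .
\]
\end{lemma}
\begin{proof}
Inserting $h_s\le\min\{h,s\rho\}$ in \eqref{eq:V} gives the middle inequality. The last one follows from $h\le\rho\|\nabla f\|_*$.

For the first, suppose that $\rho(y)>R'>R$. On the segment from $y$ to a nearest solution there is a point with $\rho=R'$, and at that point $h>h(x^0)$. Convexity and $R'\downarrow R$ give $h(y)\ge\nu\rho(y)$. Hence $h(y)\ge s(\rho(y)-R)$ for all $y$ and all $s\le\nu$. Since $\rho$ is $1$-Lipschitz, $h_s(x)\ge s(\rho(x)-R)$ for $s\le\nu$. It remains to integrate over $]0,\nu]$.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:alg}

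\subsection{Algorithm}
In the constrained case we scale the norm, throughout this section, so that $D=1$. This replaces $L$ by $LD^2$.

\begin{algorithm}[htb]
\caption{Power-Mean Step-Size (PowerStep)}
\textbf{Input}: $x^0\in\X$ and $L_0>0$. If $\X=\R^n$, take $a\in\,]1/2,1[$. If $\X=\C$, take $a=1$ and $L_0\ge G_0$.\\
\textbf{Initialization}: $b=(2a-1)/400$, \ $\Lambda_0=L_0$, \ $t_0=b^{1/a}G_0/L_0$.\\
\textbf{General Steps}: for $k=0,1,2,\dots$
\begin{itemize}
\item[] \textbf{(Step 1)} Compute $x^{k+1}$ by \eqref{eq:template}.
\item[] \textbf{(Step 2)} Compute $L_{k+1}$ by \eqref{eq:Lk} and set $\Lambda_{k+1}=\max\{\Lambda_k,L_{k+1}\}$.
\item[] \textbf{(Step 3)} Define the next step-size by
\[
t_{k+1}^a=\frac{k+1}{k+2}\left(t_k^a+\frac{b\,G_k^a-\frac12(L_{k+1}t_k)^a}{\Lambda_{k+1}^a}\right).
\]
\end{itemize}
\end{algorithm}

Step 3 moves the step-size toward a multiple of the local short-step $G_k/L_{k+1}$. The running maximum $\Lambda_k$ only limits the speed of this motion. We will use the notation
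\[
\Lambda=\max\{L_0,L\},\quad
q_k=\Big(\frac{G_k}{\Lambda_{k+1}}\Big)^a,\quad
w_k=\Big(\frac{L_{k+1}}{\Lambda_{k+1}}\Big)^a,\quad
\bar L_N=\Lambda_N\bigg(\frac1{N+1}\sum_{k=0}^N\Big(\frac{L_k}{\Lambda_k}\Big)^a\bigg)^{1/a}.
\]
We have $w_k\le1$ and $\bar L_N\le\Lambda_N\le\Lambda$. If $L_0\ge L$, then $\bar L_N$ is exactly the power mean of order $a$ of $L_0,\dots,L_N$. In this notation Step 3 reads
\begin{equation}\label{eq:rule}
(k+2)\,t_{k+1}^a=(k+1)\big[(1-\tfrac12w_k)\,t_k^a+b\,q_k\big].
\end{equation}

Put $V_k=V(x^k)$ if $\X=\R^n$, and $V_k=h(x^k)$ if $\X=\C$. As long as the steps are at most $t_{\max}$,
\begin{equation}\label{eq:two}
V_{k+1}\le V_k-400b\,t_kG_k^a+2L_{k+1}^at_k^{1+a},\qquad G_{k+1}\le G_k+L_{k+1}t_k .
\end{equation}
For $\X=\R^n$, these are Lemma~\ref{lem:descent} and the triangle inequality. For $\X=\C$, the first follows from $h(x^{k+1})-h(x^k)\le t_k\langle\nabla f(x^{k+1}),d^k\rangle$ and $\|d^k\|\le1$. The second follows from
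\begin{equation}\label{eq:gap}
G_{k+1}\le\max_{v\in\C}\langle\nabla f(x^k),x^{k+1}-v\rangle+L_{k+1}t_k=(1-t_k)G_k+L_{k+1}t_k .
\end{equation}

\begin{lemma}\label{lem:pot}
Let $\Phi_k=V_k/\Lambda_k^a+24\,t_k^{1+a}$. For all $k$, we have $0<t_k\le t_{\max}$ and
\begin{equation}\label{eq:pot}
\Phi_{k+1}\le\frac{V_k}{\Lambda_{k+1}^a}+24\Big(\frac{k+1}{k+2}\Big)^2t_k^{1+a}-w_kt_k^{1+a}-88b\,t_kq_k .
\end{equation}
In particular, $\Phi_k$ is non-increasing and $G_k\to0$.
\end{lemma}
\begin{proof}
Assume that $t_0,\dots,t_k\le t_{\max}$. We first check that
\begin{equation}\label{eq:floor}
t_k^a\ge\tfrac b2\,(G_k/\Lambda_k)^a .
\end{equation}
This holds for $k=0$. For $k\ge1$, we use \eqref{eq:rule}, $b\le1/2$, the subadditivity of $u\mapsto u^a$, and \eqref{eq:two}:
\[
t_k^a\ge\tfrac b2\,(t_{k-1}^a+q_{k-1})\ge\tfrac b2\,(t_{k-1}+G_{k-1}/\Lambda_k)^a\ge\tfrac b2\,(G_k/\Lambda_k)^a .
\]
Thus $z=bq_k/t_k^a$ lies in $[0,2]$. Let $y=1-w_k/2$ and $r=1+1/a\in[2,3]$. Convexity in $z$ gives
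\[
(y+z)^r\le y^r+\tfrac z2\big((y+2)^r-y^r\big)\le y+13z .
\]
Raising \eqref{eq:rule} to the power $r$, and using $\frac12\le\frac{k+1}{k+2}\le1$, we obtain
\[
24\,t_{k+1}^{1+a}\le24\Big(\frac{k+1}{k+2}\Big)^2t_k^{1+a}-3w_kt_k^{1+a}+312b\,t_kq_k .
\]
Adding the first inequality of \eqref{eq:two}, divided by $\Lambda_{k+1}^a$, gives \eqref{eq:pot}.

If $\X=\C$, then $h(x^0)\le G_0\le L_0$, so $\Phi_0\le1+24b^2\le2$. Hence $24t_{k+1}^2\le\Phi_{k+1}\le2$, and $t_{k+1}\le1$. This closes the induction. Finally, \eqref{eq:pot} gives $\sum_kt_kq_k<\infty$, and then \eqref{eq:floor} gives $\sum_kG_k^{1+a}<\infty$.
\end{proof}

\begin{lemma}\label{lem:rate}
Suppose that $\Phi_0\le2\bar R^{1+a}$ and that $V_k\le\bar R\,G_k^a$ for all $k$. With $c_a=(20/b^2)^{1/a}$,
\[
\min_{k<N}G_k\le\frac{c_a\,\bar L_N\bar R}{N+1}\qquad\text{for all }N\ge1 .
\]
\end{lemma}
\begin{proof}
Multiply \eqref{eq:pot} by $(k+2)^2$. Since $(k+2)^2-(k+1)^2\le3(k+1)$,
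\[
(k+2)^2\Phi_{k+1}\le(k+1)^2\Phi_k+3\bar R(k+1)q_k-(k+1)^2w_kt_k^{1+a}.
\]
Let $W=\sum_{k<N}(k+1)q_k$, and put $\hat w_k=w_k$ for $k<N$ and $\hat w_N=1$. Summing the last inequality, and separately \eqref{eq:rule}, over $k<N$ gives
\[
\sum_{k\le N}(k+1)^2\hat w_kt_k^{1+a}\le2\bar R^{1+a}+3\bar RW,\qquad
bW\le\sum_{k\le N}(k+1)\hat w_kt_k^a .
\]
Let $\Omega=\sum_{k\le N}\hat w_k=(N+1)(\bar L_N/\Lambda_N)^a\ge1$. By H\"older's inequality,
\[
(bW)^{1+a}\le\big(2\bar R^{1+a}+3\bar RW\big)^a\sum_{k\le N}(k+1)^{1-a}\hat w_k
\le\big(2\bar R^{1+a}+3\bar RW\big)^a(N+1)^{1-a}\,\Omega .
\]
If $W\ge\bar R^a$, this yields $W\le5b^{-2}\bar R^a(N+1)^{1-a}\Omega$. The same bound is trivial if $W<\bar R^a$. We conclude with $W\ge\frac14(N+1)^2(\min_{k<N}G_k/\Lambda_N)^a$.
\end{proof}

The next result shows that adaptation takes place on every window, whatever happened before it.

\begin{proposition}[Local Adaptation]\label{prop:adapt}
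Let $m\in\mathbb N$, $\tau\ge1$, and $G=\min_{m\le k\le m+\tau}G_k$.
\begin{enumerate}
\item[(i)] If $L_{m+1},\dots,L_{m+\tau}\le\ell$ and $\tau\ge4(\Lambda/\ell)^a$, then $\max_{m\le k\le m+\tau}t_k\ge b^{1/a}G/\ell$.
\item[(ii)] If $L_{m+1}=\dots=L_{m+\tau}=0$, then $t_{m+\tau}\ge(b\tau/2)^{1/a}\,G_{m+\tau}/\Lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
If (i) fails, then \eqref{eq:rule} gives $(k+2)t_{k+1}^a-(k+1)t_k^a\ge\frac b2(k+1)(G/\Lambda)^a$ for $m\le k<m+\tau$. The numbers $k+1$ in this range sum to at least $\tau(m+\tau+1)/2$. Hence $t_{m+\tau}^a\ge\frac{b\tau}4(G/\Lambda)^a\ge b(G/\ell)^a$, a contradiction. In (ii), the increments are at least $b(k+1)(G/\Lambda)^a$, and $G=G_{m+\tau}$ by \eqref{eq:two}. The same summation applies.
\end{proof}

\subsection{Unconstrained Problems ($\X=\R^n$)}

\begin{theorem}[Unconstrained Convergence Rate]\label{thm:nsd}
Let $\|\cdot\|$ be any norm, $a\in\,]1/2,1[$, and $L_0>0$. PowerStep has adaptation time $\lceil\frac2b(\kappa\Lambda/L)^a\rceil$, and $f(x^k)\to f^\star$. Moreover, with $R$ as in Lemma~\ref{lem:size} and $\chi=\max\{1,L/L_0\}$,
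\[
\min_{k<N}f(x^k)-f^\star\le\frac{9c_a\chi^4}{(1-a)^2}\cdot\frac{\bar L_NR^2}{N+1}\qquad\text{for all }N\ge1 .
\]
\end{theorem}
\begin{proof}
The adaptation time follows from Proposition~\ref{prop:adapt}(ii). Smoothness gives $G_0^2\le2Lh(x^0)$ and $G_0\le LR$, so
\[
G_0^{1+a}/L=(G_0^2/L)^a(G_0/L)^{1-a}\le2\nu^aR .
\]
We also have $t_0^{1+a}\le b^2(G_0/L_0)^{1+a}$, and $V_0\le\nu^aR$ by Lemma~\ref{lem:size}. Since $\Lambda=\chi L_0$, Lemma~\ref{lem:pot} yields
\[
V_k\le\Lambda^a\Phi_0\le\chi^a(1+48b^2\chi)\,\nu^aR\le2\chi^2\nu^aR .
\]
By Lemma~\ref{lem:size}, $\rho(x^k)\le\bar R:=3\chi^2R/(1-a)$ for all $k$. It follows that $V_k\le\bar RG_k^a$ and $h(x^k)\le\bar RG_k\to0$. Finally, $G_0/L_0\le\chi R\le\bar R$ gives $\Phi_0\le2\bar R^{1+a}$, so Lemma~\ref{lem:rate} applies.
\end{proof}

\begin{remark}
Take $L_0=L$, and suppose that $L_k\le\ell$ except for a fraction $\phi$ of the indices $k\le N$. Then $\bar L_N\le2(\ell+\phi^{1/a}L)$. For $a$ near $1/2$, the steep regions contribute about $\phi^2L$. They would contribute $\phi L$ to an arithmetic mean and $L$ to a running maximum.
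\end{remark}

\subsection{Constrained Problems ($\X=\C$)}
By \eqref{eq:gap}, one preliminary step with $t=1$ produces a point $x^0$ with $G_0\le L$. We may then take any $L_0\in[G_0,L]$. The choice $L_0=G_0$ requires no knowledge of $L$.

\begin{theorem}[Constrained Convergence Rate]\label{thm:cg}
With this initialization, PowerStep has adaptation time $\lceil800\kappa\rceil+1$. Its iterates are feasible, $f(x^k)\to f^\star$, and
\[
\min_{k<N}f(x^k)-f^\star\le\min_{k<N}G_k\le\frac{c_1\bar L_N}{N+1}\qquad\text{for all }N\ge1 .
\]
\end{theorem}
\begin{proof}
We have $V_k=h(x^k)\le G_k$ and $\Phi_0\le2$. Apply Lemma~\ref{lem:pot}, Lemma~\ref{lem:rate} with $\bar R=1$, and Proposition~\ref{prop:adapt}(ii) with $\Lambda=L$. The preliminary step adds one to the adaptation time.
\end{proof}

\section{Lower Bounds}\label{sec:low}

Both lower bounds use a resisting oracle \cite{NY}. We answer each query with the value and gradient of an affine function, and afterwards find one smooth function that agrees with all the answers. For the second step we smooth by infimal convolution with a squared $\ell^p$ norm, following Guzm\'an and Nemirovski \cite{GN}.

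\begin{lemma}\label{lem:smooth}
Let $p\in[2,+\infty[$ and $\mu>0$. Let $(P_j)$ be a finite or countable family of affine functions on $\R^n$, with gradients $g_j$ satisfying $\|g_j\|_1\le\gamma_j$. Say that $x$ has \emph{type} $i$ if
\begin{equation}\label{eq:margin}
P_i(x)-P_j(x)\ge\mu\max\{\gamma_i,\gamma_j\}^2\qquad\text{for all }j\ne i ,
\end{equation}
and assume that some point has a type. Then there is a convex function $f$, which is $2(p-1)/\mu$-smooth for $\|\cdot\|_p$, such that
\[
\sup_jP_j\le f\le\sup_j\,(P_j+\mu\gamma_j^2/4),
\]
and such that $f(x)=P_i(x)$ and $\nabla f(x)=g_i$ at every point $x$ of type $i$.
\end{lemma}
\begin{proof}
The function $\varphi=\|\cdot\|_p^2/\mu$ is $2(p-1)/\mu$-smooth for $\|\cdot\|_p$. Its conjugate is $\varphi^*=\frac\mu4\|\cdot\|_{p'}^2$, where $1/p+1/p'=1$. Define
\[
F=\sup_j\,\big(P_j+\varphi^*(g_j)\big),\qquad f(x)=\inf_y\,\{F(x-y)+\varphi(y)\}.
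\]
The Fenchel--Young inequality gives $f\ge P_j$, and $y=0$ gives the upper bound.

Let $x$ have type $i$, and take $y=\nabla\varphi^*(g_i)$, so that $\|y\|_p\le\mu\gamma_i/2$. The quantity $P_j(x-y)+\varphi^*(g_j)+\varphi(y)$ equals $P_i(x)$ for $j=i$. For $j\ne i$ it is at most $P_j(x)+\mu(\gamma_i+\gamma_j)^2/4\le P_i(x)$. Hence $f(x)=P_i(x)$, $F$ is proper, and $f$ is finite and convex. Since $f^*=F^*+\varphi^*$ inherits the strong convexity of $\varphi^*$, the function $f$ inherits the smoothness of $\varphi$. Finally, $f-P_i$ attains its minimum at $x$, so $\nabla f(x)=g_i$.
\end{proof}

\subsection{Unconstrained Problems ($\X=\R^n$)}

\begin{theorem}[Unconstrained Divergence]\label{thm:nsdlow}
Let $L>0$ and $K\ge1$. There is a dimension $n=n(K)$ such that the following holds for each of the $\ell^\infty$ and $\ell^1$ norms on $\R^n$ and the spectral and nuclear norms on $\R^{n\times n}$. For every rule with an adaptation time $\tau(\kappa)\le K\sqrt\kappa$, there is a convex $L$-smooth function with bounded sub-level sets on which Normalized Steepest Descent, started at $0$, satisfies
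\[
f(x^k)\longrightarrow+\infty .
\]
The output of the LMO is unique at every iterate.
\end{theorem}

The idea is to answer a long step by raising the objective. The algorithm then descends, but along directions that lead away from where it was, so the slope flattens much faster than the height falls. Eventually there is room for a flat stretch on which the rule must take a step twice as long, before it has lost the height it gained.

\begin{proof}
After rescaling $f$, we may assume $L=1$. We treat the $\ell^\infty$ norm first.

\medskip\noindent\textbf{Step 1: Parameters.}
For an integer $\kappa$, put
\[
n=\kappa^3,\quad\mu=15\ln n,\quad\tau_1=\lceil K\sqrt{8\mu}\,\rceil,\quad\tau_2=\lceil K\sqrt\kappa\,\rceil,\quad\varepsilon=\frac1{8\tau_1},\quad Q=64\mu\tau_1^2 .
\]
We fix $\kappa$ so large that
\begin{equation}\label{eq:large}
\Big(\frac\kappa{4Q}\Big)^{1/(2-\varepsilon)}\ge16\tau_2,\qquad\kappa\ge16\tau_2,\qquad2^\kappa\ge32\kappa^2 .
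\end{equation}
The first condition can be met because $1/(2-\varepsilon)\ge1/2+\varepsilon/4$, $Q=O(\ln^2\kappa)$, and $\kappa^{\varepsilon/4}\ge\exp(c\sqrt{\ln\kappa})$ for some $c=c(K)>0$. It implies $\kappa>4Q>8\mu$.

Let $v_0=(1,\dots,1)$, and obtain $v_i$ from $v_{i-1}$ by changing the sign of coordinate $i\bmod n$. Let $u_i=\pm e_{i\bmod n}$, with the sign chosen so that $\langle u_i,v_i\rangle=-1$. Then
\begin{equation}\label{eq:signs}
\langle u_i,v_j\rangle=1\quad(i-n\le j<i),\qquad\langle u_i,v_j\rangle=-1\quad(i\le j<i+n).
\end{equation}

\medskip\noindent\textbf{Step 2: The answers.}
Join the iterates by segments, and label the points of this path by their $\ell^\infty$ arclength $S$, with $x^0=0$ at $S=2$. We divide the run into \emph{phases} $i=0,1,\dots$, and group consecutive phases into \emph{cycles}.

Each cycle is opened by one step. We write $2\sigma$ for the length of this step, and $\underline S$ and $B$ for the arclength and the reported value at its starting point. For the first cycle we set $\sigma=1$ and $\underline S=B=0$.

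Phase $i$ starts at an iterate $z_i$ with arclength $S_i$. It has a height $H_i$, which equals $\sigma^2/Q$ for the first phase of a cycle. With $\eta=\kappa^{-2}$, define
\begin{gather*}
s_i=S_i-\underline S-\sigma\ge\sigma,\qquad\gamma_*=4\sigma/\kappa,\qquad\gamma_i=\max\{H_i/s_i,\gamma_*\},\\
g_i=\gamma_i\Big((1-\eta)u_i-\frac\eta n\,v_i\Big),\qquad P_i(x)=B+H_i+\langle g_i,x-z_i\rangle .
\end{gather*}
The phase is \emph{terminal} if $\gamma_i=\gamma_*$. The first phase of a cycle has $\gamma_i=\sigma/Q$ and is not terminal.

At an iterate $x$ of phase $i$ we report $P_i(x)$ and $g_i$. Every entry of $g_i$ is non-zero, with sign opposite to that of $v_i$, and $\|g_i\|_1=\gamma_i$. Hence the LMO must return $v_i$, and the gap is $\gamma_i$. Let $t$ be the step that the rule takes from $x$.
\begin{enumerate}
\item[(a)] If $t\ge\kappa\gamma_i$, this step opens a new cycle, whose first phase is $i+1$.
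\item[(b)] If $8\mu\gamma_i\le t<\kappa\gamma_i$ and phase $i$ is not terminal, the next iterate starts phase $i+1$ in the same cycle, with $H_{i+1}=P_i(x)-B$. The reported value is thus unchanged across this step.
\item[(c)] Otherwise, phase $i$ continues.
\end{enumerate}
We halt the construction if a non-terminal phase is about to receive more than $\tau_1+1$ iterates, or a terminal phase more than $\tau_2+1$. Steps 3 and 4 hold whether or not this happens.

\medskip\noindent\textbf{Step 3: Estimates within a cycle.}
Let $\Delta_i$ be the arclength from the first to the last iterate of phase $i$. Within a cycle, $H_i$, $H_i/s_i$, and $\gamma_i$ are non-increasing, so $\gamma_i\le\sigma/Q$. In a non-terminal phase,
\begin{equation}\label{eq:Delta}
\Delta_i\le8\mu\tau_1\gamma_i\le\varepsilon\sigma\le\varepsilon s_i .
\end{equation}
Suppose that such a phase ends by (b), and let $\delta=\Delta_i/s_i\le\varepsilon$. Then $H_{i+1}=(1-\delta)H_i$. Since $t\ge\Delta_i/\tau_1=8\varepsilon\Delta_i$, we also have $s_{i+1}\ge(1+(1+8\varepsilon)\delta)s_i$. Using $\ln(1+u)\ge u/(1+u)$ and $\varepsilon\le1/8$,
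\[
\ln\frac{H_{i+1}s_{i+1}^{1-\varepsilon}}{H_is_i^{1-\varepsilon}}\ge\delta\Big(-\frac1{1-\varepsilon}+\frac{(1-\varepsilon)(1+8\varepsilon)}{1+2\varepsilon}\Big)\ge0 .
\]
Hence $H_is_i^{1-\varepsilon}\ge\sigma^{3-\varepsilon}/Q$ throughout the cycle.

If phase $i$ is terminal, then $H_{i-1}>\gamma_*s_{i-1}$, and so
\[
H_{i-1}^{2-\varepsilon}\ge\gamma_*^{1-\varepsilon}\,\frac{\sigma^{3-\varepsilon}}Q=(\gamma_*\sigma)^{2-\varepsilon}\,\frac\kappa{4Q}.
\]
By \eqref{eq:large}, $H_i\ge H_{i-1}/2\ge8\tau_2\gamma_*\sigma$. The value lost during the terminal phase is $\gamma_*\Delta_i\le\tau_2\kappa\gamma_*^2=4\tau_2\gamma_*\sigma\le H_i/2$. Together with \eqref{eq:Delta}, this shows that every iterate $x$ of every phase $i$ satisfies
\begin{equation}\label{eq:above}
P_i(x)\ge B+\tfrac12\gamma_i\sigma,\qquad\text{where}\quad\gamma_i\sigma\ge64\mu\gamma_i^2 .
\end{equation}
In particular, $B$ is non-negative and increases from cycle to cycle. We record three further facts.
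\begin{enumerate}
\item[(F1)] \emph{If phase $l$ closes a cycle, the next cycle has $\sigma'\ge2\sigma$, and all its slopes are at least $2\gamma_l$.} Both claims follow from $2\sigma'\ge\kappa\gamma_l\ge4\sigma$.
\item[(F2)] \emph{Every iterate of a cycle has $S\le2\kappa\sigma$.} A non-terminal phase has $s_i<H_i/\gamma_*\le\kappa\sigma/(4Q)$, and a step of kind (b) is shorter than $\kappa\sigma/Q$. Thus $S-\underline S\le(1+\varepsilon+\frac{5\kappa}{4Q}+4\tau_2)\sigma\le\kappa\sigma$. Sum over the cycles using (F1).
\item[(F3)] \emph{Across $n$ consecutive phases, $\sigma$ grows by a factor of at least $2^{\kappa-1}$.} A step of kind (b) increases $s_i$ by at least $8\mu\gamma_*\ge32\sigma/\kappa$. A cycle therefore has at most $\kappa^2$ phases, and $n$ consecutive phases meet at least $\kappa$ cycles.
\end{enumerate}
Since $4\sigma/\kappa\le\gamma_i\le\sigma$, (F3) and \eqref{eq:large} also give
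\begin{equation}\label{eq:far}
\gamma_j\le\gamma_i/(8\kappa)\qquad\text{whenever }j\le i-n .
\end{equation}

\medskip\noindent\textbf{Step 4: Every iterate of phase $i$ has type $i$.}
Let $x$ be such an iterate, with arclength $S$. Define $T_j(S)=P_j(z_j)-\gamma_j|S-S_j|$, so that $P_i(x)=T_i(S)$. We first show that
\begin{equation}\label{eq:tent}
T_i(S)-T_j(S)\ge2\mu\max\{\gamma_i,\gamma_j\}^2\qquad\text{if $j>i$, or if $j<i$ is in the same cycle.}
\end{equation}

\emph{Case one: $j<i$, same cycle.} At $S_{j+1}$ the reported value exceeds $T_j$ by $\gamma_jt\ge8\mu\gamma_j^2$. From then on $T_j$ falls with slope $\gamma_j$, and the reported values fall with slope at most $\gamma_j$. Since $\gamma_j\ge\gamma_i$, \eqref{eq:tent} follows.

\emph{Case two: $j>i$, same cycle.} Let $s=S-\underline S-\sigma$, so that $0\le s\le\bar s:=s_i+\Delta_i$. Since $\gamma_j\ge H_j/s_j$,
\[
T_j(S)-B\le H_j\,s/s_j\le H_{i+1}\,\bar s/s_{i+1}.
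\]
Moreover, $T_i(S)-B\ge H_{i+1}$ and $s_{i+1}\ge\bar s+8\mu\gamma_i$. By \eqref{eq:Delta},
\[
T_i(S)-T_j(S)\ge H_{i+1}\frac{8\mu\gamma_i}{\bar s+8\mu\gamma_i}\ge\frac{1-\varepsilon}{1+2\varepsilon}\,8\mu\gamma_i^2\ge2\mu\gamma_i^2 ,
\]
and $\gamma_i\ge\gamma_j$.

\emph{Case three: $j$ in a later cycle.} Let $\sigma,\underline S,B$ refer to the cycle of $j$, and let $l\ge i$ be the last phase of the preceding cycle. We have $H_j\le\gamma_js_j$, $T_l(\underline S)=B$, and $\gamma_j\ge\gamma_l$ by (F1). Hence, for all $S'\le\underline S$,
\begin{equation}\label{eq:chain}
T_j(S')\le B-\gamma_j\sigma-\gamma_j(\underline S-S')\le T_l(S')-\gamma_j\sigma .
\end{equation}
If $l=i$, then $\gamma_j\sigma\ge64\mu\gamma_j^2$ gives \eqref{eq:tent}. If $l>i$, we add the inequality $T_l(S)\le T_i(S)-2\mu\gamma_i^2$, which holds by induction on $j$. This completes the proof of \eqref{eq:tent}.

The first inequality in \eqref{eq:chain} also holds in the first cycle. Taking $S'=0$ and inducting over the cycles, we obtain
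\begin{equation}\label{eq:zero}
T_j(0)\le-\gamma_j\sigma\qquad\text{for every $j$, with $\sigma$ taken from the cycle of $j$.}
\end{equation}

We now pass from $T_j$ to $P_j$. If $|i-j|<n$, then \eqref{eq:signs} gives $\langle u_j,x-z_j\rangle=-|S-S_j|$. Also $\|g_j-\gamma_ju_j\|_1\le2\eta\gamma_j$. If the cycle of $j$ is not earlier than that of $i$, then (F2) gives $|S-S_j|\le\kappa^2\gamma_j/2$. Under these two conditions,
\begin{equation}\label{eq:err}
P_j(x)\le T_j(S)+\gamma_j^2 .
\end{equation}
Together with \eqref{eq:tent}, this proves \eqref{eq:margin} for such $j$. Three cases remain.

\emph{Case four: $i-n<j$, with $j$ in an earlier cycle.} Let $l$ be the last phase of that cycle, and let $B'$ be the value reported at its last iterate. If $j<l$, then $P_j\le B'-\mu\gamma_j^2$ at that iterate, as just shown. If $j=l$, then $P_j(z_{l+1})\le B'-\kappa\gamma_j^2$. By \eqref{eq:signs}, $P_j$ keeps decreasing along the path up to $x$. On the other hand, $P_i(x)\ge B'+\mu\gamma_i^2$ by \eqref{eq:above}. Hence \eqref{eq:margin} holds.

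\emph{Case five: $j\le i-n$.} Let $\sigma$ refer to the cycle of $i$. By \eqref{eq:zero}, $P_j(z_j)\le\gamma_jS_j$. Thus $P_j(x)\le\gamma_jS\le\gamma_i\sigma/4$, by (F2) and \eqref{eq:far}. Now \eqref{eq:above} gives $P_i(x)-P_j(x)\ge16\mu\gamma_i^2$, and $\gamma_i\ge\gamma_j$.

\emph{Case six: $j\ge i+n$.} Let $\sigma$ refer to the cycle of $j$, and put $l=j-n+1>i$. By (F2), (F3), and \eqref{eq:large}, $S\le S_l\le\sigma/8$. Applying \eqref{eq:err} at $z_l$, and then \eqref{eq:zero},
\[
P_j(x)\le P_j(z_l)+\gamma_jS_l\le T_j(0)+2\gamma_jS_l+\gamma_j^2\le-\tfrac12\gamma_j\sigma\le-32\mu\gamma_j^2 .
\]
Since $P_i(x)\ge0$, and $\gamma_j\ge\gamma_i$ by \eqref{eq:far}, \eqref{eq:margin} holds.

\medskip\noindent\textbf{Step 5: Divergence.}
Apply Lemma~\ref{lem:smooth} with $p=\ln n$. Since $\|\cdot\|_p\le\mathrm e\|\cdot\|_\infty$, the resulting function $f$ is smooth for $\|\cdot\|_\infty$ with constant at most $2\mathrm e^2/15<1$. When run on $f$, the rule receives exactly the answers of Step 2.

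Suppose that the construction halts. We add to the finite family $(P_j)$ the $2n$ functions $\pm\langle e_r,\cdot\rangle-M$, with $M$ so large that all iterates keep their types. Then $f$ has bounded sub-level sets. On $f$, the last phase contradicts either $\tau(8\mu)\le\tau_1$ or $\tau(\kappa)\le\tau_2$.

The construction therefore never halts, and there are infinitely many cycles. By \eqref{eq:above} and (F1), $f(x^k)\ge2\sigma^2/\kappa\to+\infty$. The vectors $u_0,\dots,u_{2n-1}$ comprise all the $\pm e_r$, and $\|g_j/\gamma_j-u_j\|_1\le2\eta<1$. Hence $f\ge\max_{j<2n}P_j$ has bounded sub-level sets.

\medskip\noindent\textbf{Step 6: The other norms.}
Let $A$ be the invertible matrix with columns $v_0,\dots,v_{n-1}$, and note that $v_{i+n}=-v_i$. Since $\|Ay\|_\infty\le\|y\|_1$, the function $y\mapsto f(Ay)$ is smooth for $\|\cdot\|_1$ with the same constant. As $g_i$ has no zero entry, $|\langle g_i,v_j\rangle|$ attains the value $\gamma_i$ only when $v_j=\pm v_i$. The $\ell^1$ oracle at $A^\top g_i$ therefore returns the unique signed basis vector that $A$ maps to $v_i$, and the gap is $\gamma_i$. So the same construction applies, with the rule receiving the data of $f\circ A$.

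For the spectral and nuclear norms we use $X\mapsto f(\diag X)$ and $X\mapsto f(A\diag X)$, respectively. Smoothness is preserved because $\|\diag X\|_\infty\le\|X\|_{\mathrm{op}}$ and $\|\diag X\|_1\le\|X\|_{\mathrm{nuc}}$. The reported gradients are diagonal. They are invertible in the first case and have a simple top singular value in the second. The LMO outputs are thus unique and diagonal, and so are the iterates. Adding a small multiple of the sum of squares of the off-diagonal entries makes the sub-level sets bounded. It leaves the run unchanged and keeps the smoothness constant below $1$.
\end{proof}

\subsection{Constrained Problems ($\X=\C$)}
On a compact set the objective cannot diverge. Here a fast rule stays a fixed amount above the optimal value for a time proportional to the dimension.

\begin{theorem}[Constrained Lower Bound]\label{thm:cglow}
Suppose that a rule has an adaptation time with $\tau(\kappa)+1\le\kappa/8000$ for some $\kappa$, and put $s=800/\kappa$. For every $N$, there is a convex function, $L$-smooth for $\|\cdot\|_2$, on which the Conditional Gradient algorithm over the unit simplex of $\R^{N+3}$, started at $e_0$, satisfies
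\[
\min_{k\le N}f(x^k)-f^\star\ge Ls^3/40 .
\]
The output of the LMO is unique at each of these iterates.
\end{theorem}
\begin{proof}
Again assume $L=1$, and write $\tau=\tau(\kappa)$. The hypothesis gives $10s(\tau+1)\le1$, so $s\le1/10$. Let $\alpha=s^3/20$ and $\eta=\alpha s/4$.

We divide $x^0,\dots,x^N$ into phases. Phase $i$ starts at a point $z_i$ supported on the coordinates $0,\dots,i$, whose $i$-th coordinate is $\xi_i\ge s$. We take $z_0=e_0$. During phase $i$ we answer with
\[
P_i(x)=\alpha\,x_i/\xi_i-\eta\,x_{i+1}.
\]
The LMO must return $e_{i+1}$, so the iterates of this phase have the form $(1-y)z_i+ye_{i+1}$ with $y$ non-decreasing. The first step that has $t\ge10s^2$ and ends with $y\ge s$ produces $z_{i+1}$. We halt if a phase is about to receive more than $\tau+1$ iterates with $y\ge s$. Each such iterate is reached by a step smaller than $10s^2$, so every iterate of a phase has $y\le s+10s^2(\tau+1)\le2s\le1/5$.

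Let $x$ be an iterate of phase $i$. Then $x_i/\xi_i=1-y$. For $j<i$, the identity $z_i=(1-\xi_i)z_{i-1}+\xi_ie_i$ gives $x_j/\xi_j\le(1-y)(1-s)$. For $j>i+1$ we have $x_j=0$. If phase $i+1$ exists, then $\xi_{i+1}\ge y+8s^2$, so $x_{i+1}/\xi_{i+1}\le1/(1+4s)$. In all cases
\[
x_i/\xi_i-x_j/\xi_j\ge4s/5,\qquad\text{and therefore}\qquad P_i(x)-P_j(x)\ge\alpha s/2 .
\]
Each gradient has $\ell^1$ norm at most $\gamma=2\alpha/s$, and $2\gamma^2\le\alpha s/2$. Lemma~\ref{lem:smooth} with $p=\mu=2$ gives a $1$-smooth convex function $f$ that agrees with all the answers.

At these iterates $G_k=(\alpha+\eta)(1-y)\ge\alpha/2$. Since $D^2=2$, we have $\min\{\kappa G_k/D^2,1\}\ge10s^2$. Halting would thus contradict the adaptation time. Finally, all the $P_j$ vanish at $e_{N+2}$, so $f^\star\le\gamma^2/2=\alpha s/10$. As $f(x^k)\ge4\alpha/5-\eta$, the difference is at least $\alpha/2$.
\end{proof}

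The rule \eqref{eq:MM} has logarithmic adaptation time, so both theorems apply to it.

\begin{corollary}
For every $L>0$ and every choice of $\lambda_0$ and $\theta_0$, the Malitsky--Mishchenko rule \eqref{eq:MM} diverges on some convex $L$-smooth function with bounded sub-level sets, in each of the four norms of Theorem~\ref{thm:nsdlow}. For the Conditional Gradient algorithm it has no dimension-free convergence rate. The same is true of the variants described after \eqref{eq:MM}.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have determined how fast the step-size of an LMO method can adapt when no step is ever rejected. The attainable exponents are exactly $a>1/2$ for Normalized Steepest Descent in general norms, and $a\ge1$ for the Conditional Gradient algorithm. The fast adaptation sought in \cite{KS} therefore requires a safeguard such as backtracking. Without one, PowerStep attains every admissible exponent.

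We did not optimize the constants, and the dimension in Theorem~\ref{thm:nsdlow} is very large. The lower bounds are worst-case statements about deterministic rules. They leave open the threshold for randomized rules, and for the $\ell^p$ norms with $p\notin\{1,2,\infty\}$.

\end{document}
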